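# Recovering the Dynamics of a Mixed Membership Autoregressive Network from a Single Snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract:** A snapshot of a stationary dynamic network reflects only the ratio of each pair's formation and dissolution probabilities, so the two mechanisms are usually estimated from observed transitions. We show that mixed memberships make them separable without any transitions. In the mixed membership autoregressive model, one snapshot determines the number of communities $K$ and both transition matrices, up to exactly $K$ time-scale parameters. We give a polynomial-time estimator of the identified quantities with the optimal error rate $d^{-1/2}$, where $d$ is the order of the average degree. It needs neither pure nodes nor knowledge of $K$. The missing parameters can be learned from a few edge changes anywhere in the network. With about $N$ changes, the transition matrices, and the memberships when there are enough pure nodes, are estimable at the rate $d^{-1/2}+N^{-1/2}$. This rate is optimal for slowly changing networks.

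*Key words and phrases:* Autoregressive networks; Identifiability; Minimax rate; Mixed membership; Projective reconstruction.

## 1. Introduction

Many social and economic networks change slowly, and many are surveyed only once. Two nodes may be likely to be linked because ties between them form easily, or because such ties last. The two explanations lead to different forecasts, but they can give a pair the same stationary edge probability. Models that separate formation from dissolution (Krivitsky and Handcock, 2014) are therefore fitted to repeated observations, or to a cross-section supplemented by tie durations (Krivitsky, 2022).

Jiang et al. (2023) introduced autoregressive networks, whose edges are independent two-state Markov chains. Sun et al. (in press) combined this model with the mixed memberships of Airoldi et al. (2008). From $n$ transitions on $p$ nodes, they estimate memberships with error $\sqrt{\log p/n}+p^{-1/2}$, assuming transition probabilities bounded away from zero. Other extensions treat several layers (Wang et al., 2026), node heterogeneity with latent homophily (Jiang et al., 2026), and logistic latent spaces (Zhang et al., 2026). All of these methods learn the dynamics from transitions. For pure communities with Markov edges, Avrachenkov et al. (2020) give thresholds for label recovery.

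Static mixed membership methods (Mao et al., 2021; Ke and Wang, 2022; Jin et al., 2024) use one network, but they require its expectation to have low rank. In the autoregressive model, the expectation is an entrywise quotient of two low-rank matrices, and it can have full rank even with two communities.

In this paper we show that this quotient can be undone, both exactly and under noise. There are three main results.

1. The law of one snapshot determines the model up to $K$ time-scale parameters, and no further (Theorem 1).
2. The identified formation and dissolution matrices can be estimated from one sparse snapshot at the optimal rate, in polynomial time (Theorems 2, 3 and 5).
3. In a slowly changing network, the full model is consistently estimable if and only if the average degree and the *total* number of changes both diverge (Theorems 4 and 5). Almost all nodes may experience no change. Without an informative initial snapshot, the number of changes *per node* must diverge.

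The algebraic starting point comes from computer vision. Each column of the edge probability matrix is a projection of the memberships onto a projective line. Hartley and Schaffalitzky (2009) showed that sufficiently many *generic* projections determine a configuration up to a projective map; see also Ito et al. (2017). The polynomials $T_l$ below are their Grassmann tensors. Our projections all come from one pair of symmetric matrices and need not be generic, so we give a direct proof with an observable nondegeneracy criterion.

For denoising we start from singular value thresholding (Chatterjee, 2015), whose known bounds for analytic kernels lose logarithmic factors (Xu, 2018). We remove these factors by alternating it with reconstruction, in the spirit of the approximate projections of Hegde et al. (2015).

Section 2 presents the model and its identifiability. Section 3 describes the estimators, Section 4 states their properties, and Section 5 concludes. All proofs are in the Supplementary Materials.

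We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a $p\times p$ matrix $D$ with singular values $\sigma_k$, put
$$\|D\|_{(q)}=p^{-1}\Big(\sum_k\sigma_k^q\Big)^{1/q}.$$
Thus $\|D\|_{(2)}$ is the root mean square (RMS) of the entries. A polynomial is *multilinear* if it has degree at most one in each variable. Its norm is the Euclidean norm of its coefficients. A *form* is a homogeneous polynomial. The cross product in $\mathbb R^K$ is defined by $v^\top\mathrm{cross}(m_1,\dots,m_{K-1})=\det[m_1,\dots,m_{K-1},v]$.

## 2. The stationary mixed membership autoregressive model

### 2.1 Model

Let $X_0,\dots,X_n$ be symmetric adjacency matrices with zero diagonal. Given the memberships, the sequences $(X^t_{ij})_t$, $i<j$, are independent Markov chains. An absent edge forms with probability $\alpha_{ij}$, and a present edge dissolves with probability $\beta_{ij}$. Following Sun et al. (in press), we assume
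$$P_1=(\alpha_{ij})=\Theta B_1\Theta^\top,\qquad P_2=(\beta_{ij})=\Theta B_2\Theta^\top. \tag{2.1}$$
Here $B_1,B_2$ are symmetric, and the rows $\theta_i$ of $\Theta$ lie in the probability simplex $\Delta\subset\mathbb R^K$, with $K\ge2$. Equation (2.1) also defines the diagonal entries. The process is stationary, so $X^0_{ij}$ has mean $\pi_{ij}=\alpha_{ij}/(\alpha_{ij}+\beta_{ij})$ for $i\ne j$.

Let the memberships lie in a fixed compact set $\mathcal X\subset\Delta$, the main case being $\mathcal X=\Delta$. For a constant $M\ge1$, write
$$B_1=\tau\rho A,\quad B_2=\tau B,\qquad M^{-1}\le x^\top Ay,\ x^\top By\le M\quad(x,y\in\mathcal X). \tag{2.2}$$
The sparsity $\rho\in(0,1]$ and the speed $\tau\in(0,1/(2M)]$ are unknown and may depend on $p$. The average degree and the expected total number of changes have the respective orders
$$d=p\rho,\qquad N=np^2\rho\tau .$$

### 2.2 Latent structure of a snapshot

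Put $S=B+\rho A$ and
$$f(x,y)=\frac{x^\top Ay}{x^\top Sy},\qquad F=\big(f(\theta_i,\theta_j)\big)_{p\times p}.$$
Then $\Pi=(\pi_{ij})=\rho F$. Define the *time scale* of node $i$ by $h_i=(\alpha_{ii}+\beta_{ii})^{-1/2}$, and the standardized transition matrices by
$$R_1=(h_ih_j\alpha_{ij}),\qquad R_2=(h_ih_j\beta_{ij}),\qquad Q=R_1+R_2 .$$
Thus $R_1=\Pi\circ Q$. These matrices retain all pair-specific information about each mechanism. For example, they determine every ratio $\alpha_{ij}\alpha_{kl}/(\alpha_{il}\alpha_{kj})$ and its analogue for $\beta$.

**Example.** Consider the two models
$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\ B=\begin{pmatrix}2&2\\2&2\end{pmatrix}\qquad\text{and}\qquad A=\begin{pmatrix}1&1\\1&1\end{pmatrix},\ B=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
Homophily arises from formation in the first and from dissolution in the second. Their snapshots have the same law on pure nodes. Theorem 1 shows that mixed nodes distinguish them, even though the memberships are unknown. In the second model, with $\theta_i=(1+t_i,1-t_i)^\top/2$, we have $\pi_{ij}=2\rho/(3+2\rho-t_it_j)$. Expanding in powers of $t_it_j$ shows that $\Pi$ has rank $p$ when the $t_i$ are distinct.

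### 2.3 Identifiability from one snapshot

**Assumption 1.** (i) $\ker A\cap\ker B=\{0\}$. (ii) For real $t$, if $\ker(A-tB)$ meets $\mathcal X$, then it is one-dimensional.

When $\Theta$ has rank $K$, part (i) is equivalent to the rank condition in Assumption 3 of Sun et al. (in press). Part (ii) excludes a subspace of memberships that all have the same constant row in $\Pi$. Neither $A$ nor $B$ needs to be invertible.

Call a subset of $\Delta$ *$D$-rich* if no nonzero form of degree at most $D$ vanishes on it. Call it *rich* if it is $D$-rich for every $D$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\{\theta_i\}$ remains $K(K-1)$-rich after any $K+2$ nodes are deleted. Let $(\Theta',B_1',B_2')$ be any model (2.1) with $K'\le K$ communities and $\alpha'_{ij}+\beta'_{ij}>0$ for all $i,j$. If it gives $X_0$ the same law, then $K'=K$, and there is an invertible matrix $G$ such that, with $g=G^\top\mathbf 1$,*
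$$g^\top\theta_i>0,\qquad \theta_i'=\frac{G\theta_i}{g^\top\theta_i},\qquad B_k'=G^{-\top}B_kG^{-1}\quad(k=1,2). \tag{2.3}$$
*In particular,*
$$R_1'=R_1,\qquad R_2'=R_2,\qquad h_i'=(g^\top\theta_i)h_i .$$
*If both models have a pure node in each community, then $G$ is a positive diagonal matrix up to a permutation. Conversely, for every diagonal $G$ with diagonal entries at least one, (2.3) defines a model with the same snapshot law.*

Thus the only information about $(P_1,P_2)$ missing from the snapshot law is $g\in\mathbb R^K$. The richness condition holds for Lebesgue-almost every $\Theta$ once $p\ge K+2+\binom{K^2-1}{K-1}$. Some mixing is necessary. If all nodes are pure, multiplying $B_1$ and $B_2$ entrywise by any common symmetric matrix with entries in $(0,1]$ leaves $\Pi$ unchanged.

## 3. Methodology

Put $L=4M^4$. Let $\mathrm{clip}$ denote entrywise truncation to $[1/L,L]$, with a fraction whose denominator is zero assigned the value 1. The *$m$-blocks* are the $\lfloor p/m\rfloor$ index sets $\{1,\dots,m\},\{m+1,\dots,2m\},\dots$. For a $p\times p$ matrix $Z$ and an index set $I$, define
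$$s_Z(I)=\min_T\ \frac1p\sum_{i=1}^pT\big((Z_{ij})_{j\in I}\big)^2 ,$$
where $T$ ranges over multilinear polynomials of norm one. This is the smallest eigenvalue of a Gram matrix of order $2^{|I|}$. For a $(K+1)$-block $J$, let $s_Z^*(J)$ be the minimum of $s_Z(I)$ over $I\subset J$ with $|I|=K-1$.

### 3.1 The reconstruction algorithm

Algorithm 1 converts an approximation $Z$ of $F$ into estimates of $F$ and $Q$. Each minimization is an eigenvector computation whose dimension depends only on $K$.

**Algorithm 1.** *Input:* a symmetric matrix $Z$ and an integer $K$.

Retain the $(K+1)$-blocks $J$ for which $s^*_Z(J)$ is at least half its average over all such blocks. For each retained $J=\{j_1,\dots,j_{K+1}\}$, put $r_{il}=Z_{ij_l}$ and $r_i=(r_{il})_l$, and carry out the following steps.

1. For each $l$, find the multilinear polynomial $\hat T_l$ of norm one, not involving the $l$th variable, that minimizes $\sum_i\hat T_l(r_i)^2$.
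2. Take orthonormal eigenvectors $(u^{(k)},w^{(k)})$, $k\le K$, for the $K$ smallest eigenvalues of the quadratic form
$$(u,w)\mapsto\Big\|\sum_{l=1}^{K+1}(u_l-r_lw_l)\hat T_l(r)\Big\|^2\quad\text{on }\mathbb R^{2K+2},$$
where $r$ is a vector of indeterminates. Put $\hat a_l=(u_l^{(k)})_{k\le K}$ and $\hat b_l=(w_l^{(k)})_{k\le K}$.
3. Put $z_i=\mathrm{cross}(\hat a_l-r_{il}\hat b_l:\ l\le K-1)$.
4. Find the pair of symmetric matrices $(\hat A,\hat S)$, of joint Frobenius norm one, that minimizes $\sum_{i,j}\{z_i^\top(\hat A-Z_{ij}\hat S)z_j\}^2$.
5. For each $i$, find the unit vector $x_i$ that minimizes $\sum_j\{x_i^\top(\hat A-Z_{ij}\hat S)z_j\}^2$.
6. Put
$$F^J_{ij}=\mathrm{clip}\,\frac{x_i^\top\hat Ax_j}{x_i^\top\hat Sx_j},\qquad Q^J_{ij}=\mathrm{clip}\,\frac{|x_i^\top\hat Sx_j|}{|x_i^\top\hat Sx_i\;x_j^\top\hat Sx_j|^{1/2}} .$$

*Output:* the averages of $F^J$ and of $Q^J$ over the retained blocks.

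### 3.2 Denoising and estimation of $K$

Given $\lambda>0$, let $\mathcal S$ shrink each eigenvalue of a symmetric matrix towards zero by $p\lambda$, stopping at zero.

**Algorithm 2.** *Input:* a symmetric matrix $Y$ and $\lambda\in(0,1)$.

1. Put $Z_0=\mathrm{clip}\,\mathcal S(Y)$.
2. Let $\hat K$ be the least $m\ge2$ for which the average of $s_{Z_0}(I)$ over the $m$-blocks is at most $\lambda^{1/4}$.
3. For $t=1,\dots,\lceil\log_2(1/\lambda)\rceil+1$, obtain $(F_t,Q_t)$ from Algorithm 1 with input $(Z_{t-1},\hat K)$, and put $Z_t=\mathrm{clip}\{F_t+\mathcal S(Y-F_t)\}$.

*Output:* $\hat K$ and the last pair $(F_t,Q_t)$, denoted $(\hat F,\hat Q)$.

For a snapshot, let $\hat\rho$ be its edge density and put $\hat d=p\hat\rho$. Delete all edges at nodes of degree greater than $2L\hat d$, and divide the resulting adjacency matrix by $\hat\rho$ to obtain $Y$. Take $\lambda=\xi\hat d^{-1/2}$, where $\xi$ is a sufficiently large constant depending only on $M$. Our estimators are
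$$\hat R_1=\hat\rho\,\hat F\circ\hat Q,\qquad \hat R_2=\hat Q-\hat R_1 .$$
For fixed $K$, the cost is $O(p^3\log p)$.

### 3.3 Estimation of time scales and memberships

Suppose now that $n\ge1$, and define the formation counts and exposures
$$N_{ij}=\sum_{t=1}^nX^t_{ij}(1-X^{t-1}_{ij}),\qquad E_{ij}=\sum_{t=1}^n(1-X_{ij}^{t-1}).$$
Let $\hat u_i$ be the rows of the matrix of the $\hat K$ leading eigenvectors of $\hat Q^2+(\hat F\circ\hat Q)^2$, each scaled to length $\sqrt p$. Solve the linear system
$$\sum_{i\ne j}\big\{N_{ij}\,\hat u_i^\top H\hat u_j-E_{ij}\hat R_{1,ij}\big\}\hat u_i\hat u_j^\top=0 \tag{3.1}$$
for a $\hat K\times\hat K$ matrix $\hat H$. The number $\hat u_i^\top\hat H\hat u_j$ estimates $h_ih_j$. Truncate these numbers to within a factor $L$ of their mean, and divide $\hat R_k$ by them entrywise to obtain $\hat P_k$.

For memberships, suppose that a fraction at least $\phi$ of the population is pure in each community, where $\phi>0$ is known. As in Sun et al. (in press), form $\hat P^*=\sum_{k=1}^2\hat P_k^2/\|\hat P_k\|_F^2$. Let $\hat\gamma_i$ be the rows of its $\hat K$ leading eigenvectors, scaled as above. In a vertex search similar to that of Jin et al. (2024), choose $v_1,\dots,v_{\hat K}$ among these rows to minimize
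$$\frac1p\sum_i\mathrm{dist}\big(\hat\gamma_i,\mathrm{conv}\{v_k\}\big)^2+\sum_k\varrho(v_k)^2 . \tag{3.2}$$
Here $\varrho(v)$ is the distance from $v$ to its $\lceil\phi p/2\rceil$th nearest row. Let $\hat\theta_i$ be the barycentric coordinates of the projection of $\hat\gamma_i$ onto the selected simplex. This search takes $O(p^{K+1})$ operations.

## 4. Theoretical results

**Assumption 2.** The $\theta_i$ are independent draws from a law $\mu$ on $\mathcal X$ with rich support.

This holds whenever $\mu$ has a nonzero absolutely continuous component. It allows any proportion of pure nodes below one, including zero.

Fix $K$, $M$ and $\mathcal X$. Let $\mathcal P$ be a compact set of triples $(A,B,\mu)$ satisfying (2.2) and Assumptions 1–2, with the weak topology on $\mu$. Constants, including those implicit in $\lesssim$, may depend on $\mathcal P$ and on the tuning constants. They do not depend on $p,n,\rho,\tau$.

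Call $\Theta$ *$\delta$-regular* if, for each $m\le K+1$, the empirical law of $(\theta_j)_{j\in I}$ over the $m$-blocks $I$ is within Wasserstein-1 distance $\delta$ of $\mu^{\otimes m}$. For fixed $\delta$, Hoeffding's inequality on a finite partition shows that this holds with probability $1-O(e^{-cp})$.

The first result is deterministic and allows arbitrary noise.

**Theorem 2.** *There are $\delta,C>0$ with the following property. Suppose that $\Theta$ is $\delta$-regular, that $\kappa F$ has entries in $[1/L,L]$ for a scalar $\kappa$, and that*
$$\|Y-\kappa F\|\le p\lambda,\qquad 0<\lambda\le\delta .$$
*Then Algorithm 2 gives $\hat K=K$ and*
$$\|\hat F-\kappa F\|_{(2)}+\|\hat Q-Q\|_{(2)}\le C\lambda .$$

Define the losses
$$\ell_R=\sum_{k=1}^2\frac{\|\hat R_k-R_k\|_F}{\|R_k\|_F},\qquad \ell_P=\sum_{k=1}^2\frac{\|\hat P_k-P_k\|_F}{\|P_k\|_F},\qquad \ell_\Theta=\min_\Sigma\frac{\|\hat\Theta-\Theta\Sigma\|_F}{\sqrt p},$$
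where $\Sigma$ ranges over permutation matrices.

**Theorem 3.** *There are constants $d_0,C$ such that, if $d\ge d_0$, the estimators computed from $X_0$ alone satisfy*
$$\hat K=K\quad\text{and}\quad \ell_R\le Cd^{-1/2}$$
*with probability at least $1-C/p$, uniformly over $\mathcal P$.*

**Remark 1.** Theorem 3 also covers separate latent positions for the two mechanisms, as in the model of Jiang et al. (2026) without covariates. Let $\alpha_{ij}=\tau\rho\,u_i^\top\Lambda_1u_j$ and $\beta_{ij}=\tau v_i^\top\Lambda_2v_j$, with $\Lambda_1,\Lambda_2$ invertible. Take $A=\mathrm{diag}(\Lambda_1,0)$ and $B=\mathrm{diag}(0,\Lambda_2)$. Positive rescaling of $(u_i,v_i)$ changes neither $\Pi$ nor $R_1,R_2$. If the directions of these vectors range over a compact set on which both bilinear forms are positive, rescaling and a change of basis place them in a compact $\mathcal X\subset\Delta$. Assumption 1 is then automatic, and only Assumption 2 is needed.

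**Theorem 4.** *If $d\to\infty$ and $N\to\infty$, then, uniformly over $\mathcal P$,*
$$\ell_P=O_p(d^{-1/2}+N^{-1/2}).$$
*If $\mu$ also gives mass at least $\phi$ to each vertex of $\Delta$, the same bound holds for $\ell_\Theta$.*

**Theorem 5.** *Let $\mathcal X=\Delta$. Fix $(A,B,\mu)$ satisfying Assumptions 1–2 and strict inequalities in (2.2). Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on a ball in the relative interior of $\Delta$. For every $\delta>0$ there is $c>0$ such that the following statements hold for all large $p$, all $d\ge1$ and every estimator.*

*(a) If $n\tau\le1$, including $n=0$, each of $\ell_R,\ell_P,\ell_\Theta$ exceeds $cd^{-1/2}$ with probability at least $1-\delta$. This holds even when $A,B,\mu,\rho,\tau$ are known.*

*(b) Let $G=\mathrm{diag}(1+t,1,\dots,1)$, where $t$ is a sufficiently small fixed multiple of $\min(1,N^{-1/2})$. Each of $\ell_P,\ell_\Theta$ exceeds $c\min(1,N^{-1/2})$ with probability at least $1/3$, either under the given model or under its transform (2.3).*

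*(c) If $X_0$ is instead a fixed graph with $O(p^2\rho)$ edges, then (a) holds for every $n$, with $d$ replaced by $\max(1,N/p)$.*

The models in (b) belong to one admissible class $\mathcal P$. Hence Theorem 3 is rate optimal, and so is Theorem 4 when $n\tau\le1$.

**Remark 2.** If $1\ll N\ll p$, all but a vanishing fraction of nodes have no observed change. Theorem 4 still gives consistency, whereas Theorem 5(c) rules it out without the stationary initial snapshot. In the dense regime $\rho\asymp\tau\asymp1$, Theorem 4 gives error $p^{-1/2}$ from one transition. The bound of Sun et al. (in press) reaches this order when $n\gtrsim p\log p$.

## 5. Conclusion

With sufficiently varied mixed memberships, a cross-section of a stationary autoregressive network separates formation from dissolution. Transitions are needed only to identify $K$ time-scale parameters. The results rely on stationarity and on the bilinear specification (2.1). We treat fixed $K$, our constants come from compactness arguments, and we have not studied the algorithms numerically. We do not claim that Theorem 4 is optimal when $n\tau\to\infty$.

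## Supplementary Materials

### S1. Algebraic lemmas

Assumption 1 holds with $S$ in place of $B$. Indeed, $A-tS=(1-t\rho)A-tB$, and $Bx\ne0$ on $\mathcal X$. It is also preserved by positive rescaling of $A$. Put
$$m(x,y)=\{A-f(x,y)S\}y ,$$
so that $x^\top m(x,y)=0$ and $\nabla_xf(x,y)=m(x,y)/(x^\top Sy)$.

**Lemma 1.** *(a) If $x\in\mathcal X$ and $V\subset\mathcal X$ is 2-rich, the vectors $m(x,y)$, $y\in V$, span $x^\perp$.*

*(b) If symmetric matrices $A',S'$ satisfy $(x^\top A'y)(x^\top Sy)=(x^\top Ay)(x^\top S'y)$ for all $x,y\in\mathbb R^K$, then $(A',S')$ is a scalar multiple of $(A,S)$.*

*Proof.* (a) Let $v$ be orthogonal to these vectors. Then
$$(y^\top Av)(y^\top Sx)=(y^\top Ax)(y^\top Sv)$$
on $V$, hence for all $y$. If $Ax,Sx$ are independent, unique factorization gives $Sv=\kappa Sx$ and $Av=\kappa Ax$ for some $\kappa$. Thus $v=\kappa x$ by Assumption 1(i). Otherwise $Ax=tSx$, since $Sx\ne0$. Then $Av=tSv$, and Assumption 1(ii) makes $v$ a multiple of $x$.

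(b) Work in a neighbourhood in $\mathbb R^K$ of a point of $\mathcal X$, small enough that $x^\top Sy>0$ there. If $Ax=t(x)Sx$ throughout it, symmetry gives $t(x)=f(x,y)=t(y)$. Then $A=tS$, contradicting Assumption 1(ii).

So $Ax,Sx$ are independent on a nonempty open subset. There, factorization gives $A'x=\kappa(x)Ax$ and $S'x=\kappa(x)Sx$. Since $\kappa(x)=x^\top S'y/x^\top Sy=\kappa(y)$, the function $\kappa$ is constant. ∎

The next lemma requires no model assumptions.

**Lemma 2.** *Let $a_l,b_l\in\mathbb R^K$ for $l\le K$, and let $(x_i)$ be a family of vectors with $b_l^\top x_i\neq0$ for all $i,l$. Put $r_{il}=a_l^\top x_i/b_l^\top x_i$ and*
$$T(r)=\det[a_1-r_1b_1,\dots,a_K-r_Kb_K].$$
*Then $T(r_i)=0$ for all $i$. If no nonzero multilinear polynomial in the first $K-1$ variables vanishes at all the $r_i$, then the vectors $a_l-r_{il}b_l$, $l<K$, are independent for some $i$, and $T\not\equiv0$.*

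*Proof.* The vectors $a_l-r_{il}b_l$ lie in $x_i^\perp$, which proves the first claim.

Let $0\le k<K-1$. Suppose the first $k$ vectors are independent at $i_0$, but the first $k+1$ are dependent at every $i$. Their minors of order $k+1$ are multilinear and vanish at all the $r_i$, so they vanish identically. Taking the coefficient of $r_{k+1}$ shows that $b_{k+1}$ lies in the span of the first $k$ vectors at $i_0$. This contradicts $b_{k+1}^\top x_{i_0}\ne0$.

By induction, the first $K-1$ vectors span $x_i^\perp$ for some $i$. As $b_K\notin x_i^\perp$, the coefficient of $r_K$ in $T$ is nonzero. ∎

For $y=(y_1,\dots,y_{K+1})\in\mathcal X^{K+1}$, put $a_l=Ay_l$, $b_l=Sy_l$ and $r_l(x)=f(x,y_l)$. A *relation* is a polynomial that vanishes identically when these rational functions are substituted. Call $y$ *good* if no $K-1$ of the functions have a nonzero multilinear relation. Let $\mathcal M(r)$ be the $(K+1)\times K$ matrix with rows $(a_l-r_lb_l)^\top$. Let $T_l(r)$ be $(-1)^l$ times its minor omitting row $l$.

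**Lemma 3.** *Every $K(K-1)$-rich subset of $\mathcal X$ contains a good tuple. For a good tuple, the following hold.*

*(a) $T_l\not\equiv0$, and the multilinear relations not involving $r_l$ are exactly the scalar multiples of $T_l$.*

*(b) $\sum_l(u_l-r_lw_l)T_l(r)\equiv0$ if and only if $(u_l,w_l)=(a_l^\top v,b_l^\top v)$ for all $l$, for some $v\in\mathbb R^K$. This $v$ is unique.*

*(c) For a nonzero form $\omega$ of degree $K-2$,*
$$\mathrm{cross}\{m(x,y_l):l<K\}=\frac{\omega(x)}{\prod_{l<K}b_l^\top x}\;x .$$

*Proof.* Fix $x_0\in\mathcal X$. We choose the $y_l$ successively so that any $K-1$ or fewer of the $m(x_0,y_l)$ are independent. At each step, $m(x_0,y)$ must avoid at most $\binom K2$ proper subspaces of $x_0^\perp$. By Lemma 1(a), each subspace excludes only zeros of a nonzero quadratic form in $y$. The product of these forms has degree at most $K(K-1)$, so a choice exists. Any $K-1$ of the $r_l$ then have independent gradients at $x_0$, and hence have no nonzero relation.

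(a) Apply Lemma 2 to all $x$ at which the denominators are nonzero. It shows that $T_l$ is a nonzero relation. It also shows that any $K-1$ of the functions have independent gradients somewhere. Thus a nonzero relation among $K$ of them must involve all $K$ variables.

A nonzero multilinear relation among $K$ functions has an irreducible factor that is itself a relation. This factor uses every variable, so the original relation is irreducible. Let $T=T^0+r_kT^1$ and $U=U^0+r_kU^1$ be two such relations. Then $U^1T-T^1U$ is a relation free of $r_k$, so it is zero. Since $T$ cannot divide $T^1\ne0$, it divides $U$.

(b) This is an instance of the Hilbert–Burch construction, and it has a short direct proof. Up to sign, the sum is the determinant of $\mathcal M(r)$ augmented by the column $(u_l-r_lw_l)_l$. It vanishes exactly when that column equals $\mathcal M(r)v$ for a vector $v$ of rational functions, necessarily unique. Deleting row $l$ leaves a nonsingular system free of $r_l$. Hence $v$ depends on none of the $r_l$.

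(c) After denominators are cleared, the cross product is a vector of forms of degree $K-1$ that is everywhere parallel to $x$. It therefore equals $\omega(x)x$ for a form $\omega$ of degree $K-2$. Lemma 2 gives $\omega\not\equiv0$. ∎

### S2. Proof of Theorem 1

Put $A'=B_1'/(\tau\rho)$ and $S'=(B_1'+B_2')/\tau$. If $K'<K$, pad all primed vectors and matrices with zeros. Equality of the snapshot laws means that
$$\frac{\theta_i'^\top A'\theta_j'}{\theta_i'^\top S'\theta_j'}=f(\theta_i,\theta_j)\qquad(i\neq j). \tag{S.1}$$
Choose a good tuple $y_l=\theta_{j_l}$, and let $I$ be the set of the other nodes. If a multilinear polynomial in at most $K$ of the $r_l$ vanishes at all $\theta_i$, $i\in I$, then it is a relation. Indeed, clearing denominators gives a form of degree at most $K$.

Define $a_l'=A'\theta'_{j_l}$, $b_l'=S'\theta'_{j_l}$ and the corresponding signed minors $T_l'$. By (S.1) and Lemma 2, applied to $(\theta'_i)_{i\in I}$, each $T_l'$ is a nonzero relation. Zero padding would make it vanish, so $K'=K$. Lemma 3(a) gives $T_l'=t_lT_l$ with $t_l\neq0$.

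Laplace expansion gives $\sum_lT_l'(r)(a_l'-r_lb_l')\equiv0$. Applying Lemma 3(b) to each coordinate yields a matrix $H$ with
$$t_la_l'=Ha_l,\qquad t_lb_l'=Hb_l .$$
This matrix is invertible because $T'_l\not\equiv0$. Put $x_i=H^\top\theta_i'\ne0$, $A''=H^{-1}A'H^{-\top}$ and $S''=H^{-1}S'H^{-\top}$.

For $i\in I$, (S.1) makes $x_i$ orthogonal to every $m(\theta_i,y_l)$. By Lemma 3(c), $x_i$ is parallel to $\theta_i$ for $i$ in $I_0=\{i\in I:\omega(\theta_i)\ne0\}$.

The memberships indexed by $I_0$ remain 2-rich after one more node is deleted, because $K(K-1)-(K-2)\ge2$. The identity in Lemma 1(b) holds for $(A'',S'')$ at $(\theta_i,\theta_j)$ for distinct $i,j\in I_0$. By richness it extends first to all $y$ and then to all $x$. Hence $(A'',S'')=\kappa(A,S)$ with $\kappa\ne0$.

Now let $i$ be any node. By (S.1), $x_i$ is orthogonal to $m(\theta_i,\theta_j)$ for $j\in I_0\setminus\{i\}$. Lemma 1(a) gives $x_i=\kappa_i\theta_i$. Positivity of $\alpha'_{ij}+\beta'_{ij}$ gives $\kappa\kappa_i\kappa_j>0$ for all $i,j$. So $\kappa>0$ and the $\kappa_i$ share a sign. With that sign, $G=\pm\kappa^{-1/2}H^{-\top}$ satisfies (2.3).

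Under (2.3), both $\alpha_{ij}$ and $\beta_{ij}$ are divided by $(g^\top\theta_i)(g^\top\theta_j)$. This proves the claims about $R_k$ and $h_i$, and also the converse. Pure nodes in both models force $G$ and $G^{-1}$ to be nonnegative. Such a matrix is a permutation matrix times a positive diagonal matrix. ∎

### S3. Stability of reconstruction

We use three standard results.

- **Eigenspace perturbation** (Yu et al., 2015). If a consecutive group of eigenvalues of a symmetric matrix is separated from the others by $g$, a symmetric perturbation $E$ moves a suitably chosen orthonormal basis of its eigenspace by at most $2^{3/2}\|E\|_F/g$.
- **VC dimension** (Goldberg and Jerrum, 1995). A family of sets defined by a Boolean formula in boundedly many polynomial inequalities, of bounded degree and with boundedly many real parameters, has bounded VC dimension.
- **Covering numbers** (van der Vaart and Wellner, 1996, Theorem 2.6.7). For any probability measure, a function class with envelope $\bar f$ and subgraph VC dimension at most $V$ is covered by $C_Vu^{-2V}$ balls in $L^2$ of radius $u\|\bar f\|_{L^2}$, for $0<u<1$.

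The next lemma upgrades an entrywise error bound to spectral decay of the error. This is what removes the logarithmic factors.

**Lemma 4.** *There is $q=q(K)\in(1,2)$ with the following property. Suppose that, for vectors in $\mathbb R^K$ and numbers $e_i\ge0$,*
$$D_{ij}=\mathrm{clip}\,\frac{a_i^\top x_j}{b_i^\top x_j}-\mathrm{clip}\,\frac{a_i'^\top x'_j}{b_i'^\top x'_j},\qquad |D_{ij}|\le e_i+e_j .$$
*Then $\|D\|_{(q)}\lesssim\bar e$, where $\bar e$ is the RMS of the $e_i$.*

*Proof.* Assume $\bar e>0$ and put $w_i=e_i+\bar e$. Then $|D_{ij}|\le w_iw_j/\bar e$. The functions $j\mapsto D_{ij}/w_i$ therefore have the envelope $w_j/\bar e$, whose RMS is at most 2.

Their subgraphs are described by a fixed Boolean formula in polynomial inequalities with parameters $(w_i,a_i,b_i,a_i',b_i')$. Their VC dimension is thus at most some $V=V(K)\ge1$.

For each $k\ge1$, the covering bound gives at most $k$ vectors that approximate all normalized rows to RMS error $O(k^{-1/(2V)})$. Multiplying back by $w_i$ gives a matrix of rank at most $k$ within $O(k^{-1/(2V)}\bar e)$ of $D$ in $\|\cdot\|_{(2)}$. Consequently
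$$\sigma_{2k}(D)/p\lesssim k^{-1/2-1/(2V)}\,\bar e .$$
Also $\sigma_1(D)/p\le2\bar e$. Any $q\in(1,2)$ with $q(1+1/V)>2$ now suffices. ∎

Absorb the scalar $\kappa$ of Theorem 2 into $A$, keeping $S$ fixed. The resulting triples $(A,S,\mu)$ lie in a compact set, including the limit $\rho=0$, on which the lemmas above apply.

For a tuple $y$, define $s(y)$ and $s^*(y)$ like $s_Z$ and $s_Z^*$, using the functions $f(\cdot,y_l)$ and integration against $\mu$. Since the support of $\mu$ is rich, $s^*(y)>0$ exactly when $y$ is good. By Lemma 3, continuity and compactness, there is $\eta>0$ with
$$\int s^*\,d\mu^{\otimes(K+1)}\ge8\eta . \tag{S.2}$$

Let $Z$ be symmetric with entries in $[1/L,L]$, and put $\varepsilon=\|Z-F\|_{(2)}$. Let $\varepsilon_j$ be the RMS error of column $j$, and put $\varepsilon_I=\sum_{j\in I}\varepsilon_j$. Since blocks are disjoint, the average of $\varepsilon_I$ over the $m$-blocks is $O(\varepsilon)$ for $m\le K+1$. For $\delta$-regular $\Theta$ and $|I|\le K$, comparison of the Gram matrices gives
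$$|s_Z(I)-s_F(I)|\lesssim\varepsilon_I,\qquad |s_F(I)-s(\theta_I)|\lesssim\delta , \tag{S.3}$$
where $\theta_I=(\theta_j)_{j\in I}$.

**Lemma 5.** *If $\delta$ and $\varepsilon$ are below a small constant, the output $(\tilde F,\tilde Q)$ of Algorithm 1 with the correct $K$ satisfies*
$$\|\tilde F-F\|_{(q)}+\|\tilde Q-Q\|_{(2)}\lesssim\varepsilon .$$

*Proof.* **The noiseless computation.** Take a tuple $y$ with $s^*(y)\ge\eta$. First run Steps 1–5 with exact values of $f$, replacing averages over nodes by integrals against $\mu$.

- By Lemma 3(a), Step 1 returns $T_l/t_l$, where $|t_l|=\|T_l\|$.
- By Lemma 3(b), Step 2 returns $t_lG^\top a_l$ and $t_lG^\top b_l$ for an invertible matrix $G$.
- By Lemma 3(c), Step 3 returns, at the point $x$, a multiple of $G^{-1}x$. It is nonzero on $\operatorname{supp}\mu\cap\{\omega\ne0\}$, which is a rich set.
- By Lemma 1(b), Step 4 returns a nonzero multiple of $(G^\top AG,G^\top SG)$.
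- By Lemma 1(a), Step 5 returns $\pm G^{-1}x/\|G^{-1}x\|$ for every $x\in\mathcal X$.

The same lemmas show that the quadratic forms in Steps 1, 2, 4 and 5 have kernels of dimensions exactly $1,K,1,1$.

The triple, the tuple with $s^*(y)\ge\eta$, the point $x$, and the choices of signs and orthonormal basis range over a compact set. The quadratic forms and $G$ are continuous on this set. Hence their nonzero eigenvalues are bounded below, and $G,G^{-1}$ are bounded.

Replacing $\mu$ by the empirical law of the $\theta_i$ keeps the same vectors in the kernels and changes the forms by $O(\delta)$. For small $\delta$, the outputs are therefore unchanged and the gaps remain bounded below. Step 6 returns $F$ and $Q$ exactly, with denominators bounded away from zero.

**One noisy block.** Suppose $s^*(\theta_J)\ge\eta$. All quantities in Steps 1–5 are bounded once sums are normalized as averages. Apply eigenspace perturbation successively, choosing the signs and basis of the noiseless computation to match the noisy one. The errors are:

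- $O(\varepsilon_J)$ for $\hat T_l$, $\hat a_l$ and $\hat b_l$;
- $O(\varepsilon_J)$ in RMS for the $z_i$;
- $O(\varepsilon+\varepsilon_J)$ for $(\hat A,\hat S)$;
- $O(\varepsilon+\varepsilon_J+\varepsilon_i)$ for $x_i$.

The noiseless denominators are bounded away from zero, and the outputs are clipped. Therefore
$$|F^J_{ij}-F_{ij}|+|Q^J_{ij}-Q_{ij}|\lesssim\varepsilon+\varepsilon_J+\varepsilon_i+\varepsilon_j . \tag{S.4}$$

**Averaging.** By (S.2), (S.3) and regularity, the average of $s_Z^*(J)$ is at least $6\eta$. Each retained block thus has $s_Z^*(J)\ge3\eta$. Since $s^*_Z\le1$, at least a fraction $3\eta$ of the blocks is retained.

For a retained block, (S.3) implies that either $s^*(\theta_J)\ge\eta$ or $\varepsilon_J\gtrsim1$. In the second case, (S.4) holds by clipping. Thus Lemma 4 gives, for every retained block,
$$\|F^J-F\|_{(q)}+\|Q^J-Q\|_{(2)}\lesssim\varepsilon+\varepsilon_J .$$
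The average of $\varepsilon_J$ over retained blocks is $O(\varepsilon)$. The triangle inequality completes the proof. ∎

### S4. Proof of Theorem 2

Let $D,E$ be symmetric with $\|E\|\le p\lambda$. Then $\|\mathcal S(D+E)-D\|\le2p\lambda$, and Weyl's inequality gives $\sigma_k(\mathcal S(D+E))\le\sigma_k(D)$. Hence, for $1\le a\le2$,
$$\|\mathcal S(D+E)-D\|_{(2)}^2\le4\lambda^{2-a}\|D\|_{(a)}^a . \tag{S.5}$$

Consider the expansion
$$f(x,y)=\frac{x^\top Ay}{2M}\sum_{k\ge0}\Big(1-\frac{x^\top Sy}{2M}\Big)^k .$$
Its $k$th term defines a matrix of rank at most $(k+2)^K$, with entries of order $(1-1/(2M^2))^k$. Thus $\|F\|_{(1)}\lesssim1$. Writing $\varepsilon^{(t)}=\|Z_t-F\|_{(2)}$, we obtain $\varepsilon^{(0)}\lesssim\lambda^{1/2}$ from (S.5).

Removing a point from a tuple cannot decrease $s$. By (S.2) and (S.3), the average of $s_{Z_0}$ over the $m$-blocks is therefore at least $6\eta$ when $m<K$. When $|I|=K$, Lemma 2 gives $s_F(I)=0$: either a nonzero multilinear polynomial already vanishes on the first $K-1$ columns, or $T$ is nonzero. The average for $m=K$ is thus $O(\lambda^{1/2})$. Hence $\hat K=K$ for small $\delta$.

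Apply (S.5) with $D=F-F_t$, $E=Y-F$ and $a=q$. Lemma 5 and Young's inequality give
$$\varepsilon^{(t)}\le C\lambda^{1-q/2}\big(\varepsilon^{(t-1)}\big)^{q/2}\le C'\lambda+\tfrac12\varepsilon^{(t-1)} .$$
By induction, $\varepsilon^{(t)}\le2C'\lambda+2^{-t}\varepsilon^{(0)}$, so Lemma 5 remains applicable throughout. The last input to Algorithm 1 has error $O(\lambda)$. Lemma 5 and $\|\cdot\|_{(2)}\le\|\cdot\|_{(q)}$ finish the proof. ∎

### S5. Proof of Theorem 3

Condition on a $\delta$-regular $\Theta$. By Chebyshev's inequality, with probability $1-O(1/p)$, $\hat\rho$ is within a factor two of its mean. The entries of $\Pi/\hat\rho$ then lie in $[1/L,L]$. In particular, $d_*=p\max_{i\ne j}\pi_{ij}\le L\hat d$.

We use Theorem 1.1 of Le et al. (2017). It states that, with probability at least $1-1/p$, deleting the edges at any set of at most $10p/d_*$ nodes gives an adjacency matrix within $C(\sqrt{d_*}+\sqrt{d'})$ of $\mathbb EX_0$ in operator norm. Here $d'$ is the maximum remaining degree and $C$ is universal.

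The sum of squared centred degrees has mean at most $pd_*$. Expanding it in centred edge variables shows that its variance is $O(pd_*^2)$. It is thus at most $2pd_*$ with probability $1-O(1/p)$. On that event, at most $2p/d_*$ nodes have degree above $2d_*$. The cited theorem therefore applies to our deletion rule, with $d'\le2L\hat d$.

The diagonal of $\Pi$ has norm at most one, so $\|Y-\Pi/\hat\rho\|\le p\lambda$ for large enough $\xi$. Apply Theorem 2 with $\kappa=\rho/\hat\rho$. The entries of $R_1$ have order $\rho$, and those of $R_2$ have order one, which gives the bound on $\ell_R$. ∎

### S6. Proof of Theorem 4

Condition on a regular $\Theta$ and work on the event of Theorem 3. Put $\epsilon=d^{-1/2}+N^{-1/2}$.

**Time scales.** Let $W=\sqrt\tau\,\mathrm{diag}(h)\Theta$. Then $Q=WSW^\top$ and $F\circ Q=WAW^\top$, and the eigenvalues of $W^\top W$ have order $p$. By Assumption 1(i), $Q^2+(\kappa F\circ Q)^2$ has rank $K$ and nonzero eigenvalues of order $p^2$. Its column space is that of $W$, which contains $h$ because $\Theta\mathbf1=\mathbf1$.

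Fix a basis $U$ of this space with $U^\top U=pI$ and rows $u_i$. Then $h_ih_j=u_i^\top H_0u_j$ for a matrix $H_0$ with $\|H_0\|\lesssim1/\tau$. Our estimators are invariant under a common rotation of the $\hat u_i$. By eigenspace perturbation, we may thus assume that $\hat u_i-u_i$ has RMS $O(d^{-1/2})$. The eigenvector equations show that all $u_i$ and $\hat u_i$ are bounded.

The variable $N_{ij}-\alpha_{ij}E_{ij}$ is a sum of martingale differences, with variance at most $n\alpha_{ij}$. The edge autocorrelations are $(1-\alpha_{ij}-\beta_{ij})^t$, so $\mathrm{Var}(E_{ij})\le n/\{2(\alpha_{ij}+\beta_{ij})\}$. Consequently
$$\mathbb EN_{ij}\asymp n\tau\rho,\qquad \mathrm{Var}(N_{ij})\le3n\alpha_{ij},\qquad \mathbb E(N_{ij}\mid X_0)\le n\alpha_{ij}. \tag{S.6}$$

First consider (3.1) with the true $u_i$ and $R_1$. Since $\sum_{i,j}(u_i^\top Hu_j)^2=p^2\|H\|_F^2$, the expectation of its linear part has smallest eigenvalue of order $N$. By independence across pairs, the fluctuation of that part is $O_p(\sqrt N)$. At $H_0$, the expression in braces is $h_ih_j(N_{ij}-\alpha_{ij}E_{ij})$. The left side of (3.1) is then $O_p(\sqrt N/\tau)$.

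Now substitute $\hat u_i$ and $\hat R_1$, which are fixed given $\Theta$ and $X_0$. By the last bound in (S.6), the inequality $E_{ij}\le n$, and Markov's inequality, the linear part changes by $O_p(Nd^{-1/2})$. The value at $H_0$ changes by $O_p(Nd^{-1/2}/\tau)$.

Hence the system is nonsingular with probability tending to one, and $\|\hat H-H_0\|=O_p(\epsilon/\tau)$. The estimates of $h_ih_j$ therefore have RMS error $O_p(\epsilon/\tau)$. The true values lie in $[1/(2M\tau),M/\tau]$, and hence in the truncation interval with probability tending to one. This proves $\ell_P=O_p(\epsilon)$.

**Memberships.** The population version of $\hat P^*$ has the column space of $\Theta$, and its nonzero eigenvalues have order one. Thus there is a matrix $V$, bounded and with bounded inverse, such that $\hat\gamma_i-V^\top\theta_i$ has RMS $\epsilon'=O_p(\epsilon)$.

Call a node *accurate* if this error is at most $3\epsilon'/\sqrt\phi$. At most $\phi p/9$ nodes are inaccurate. With probability tending to one, each community has at least $3\phi p/4$ pure nodes, and hence at least $\lceil\phi p/2\rceil$ accurate pure nodes. Choosing one of them per community makes (3.2) of order at most $\epsilon'^2$.

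Let $\hat V$ have the minimizing vertices as its rows. The second term of (3.2) places each of these within $O(\epsilon')$ of an accurate node, and hence of the true simplex. The first term places each true vertex within $O(\epsilon')$ of the selected simplex. So, for row-stochastic matrices $W_1,W_2$,
$$\hat V=W_1V+O(\epsilon'),\qquad V=W_2\hat V+O(\epsilon').$$
It follows that $W_2W_1=I+O(\epsilon')$. Each column of $W_1$ therefore has an entry $1-O(\epsilon')$, so $W_1$ is within $O(\epsilon')$ of a permutation matrix.

After relabelling, $\hat V=V+O(\epsilon')$. The definition of the projection gives
$$\|\hat V^\top(\hat\theta_i-\theta_i)\|\le2\|\hat\gamma_i-\hat V^\top\theta_i\|.$$
Hence $\ell_\Theta=O(\epsilon')$. ∎

### S7. Proof of Theorem 5

The Kullback–Leibler divergence between two stationary edge chains is
$$\mathrm{kl}(\pi,\pi')+n\{(1-\pi)\mathrm{kl}(\alpha,\alpha')+\pi\,\mathrm{kl}(\beta,\beta')\}, \tag{S.7}$$
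where the Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/\{b(1-b)\}$.

(a) An estimator of $(R_1,R_2)$ or $(P_1,P_2)$ gives, by a clipped ratio, an estimator of $F$ whose RMS error is at most a constant times its loss. An estimator of $\Theta$ does the same with probability at least $1/K!$, after its rows are projected onto $\Delta$ and its columns are randomly permuted. Since $\delta$ is arbitrary, it suffices to prove the bound for $F$.

Fix a unit vector $v\perp\mathbf1$. Let $\vartheta$ be uniform on the concentric ball of half the given radius, and let $\sigma$ be an independent uniform sign. For small $t$, $\mu$ dominates $c_0$ times the law of $\vartheta+\sigma tv$, with $c_0>0$ independent of $t$.

Generate each $\theta_i$, $i\le p/2$, from this component with probability $c_0$, and otherwise from the remaining component. Reveal to the estimator all latent variables except the signs of the $m$ nodes drawn from the first component. With probability tending to one, $m\ge c_0p/4$ and
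$$\inf_{x\in\Delta}\frac1p\sum_{j>p/2}\{v^\top m(x,\theta_j)\}^2\gtrsim1 ,$$
by Lemma 1(a) and the uniform law of large numbers. The identity
$$f(x',y)-f(x,y)=\frac{(x'-x)^\top m(x,y)}{x'^\top Sy}$$
then gives $\|F(\sigma)-F(\sigma')\|_{(2)}^2\gtrsim t^2\,\mathrm{Ham}(\sigma,\sigma')/p$ for any two sign vectors, where $\mathrm{Ham}$ is the Hamming distance.

By (S.7), all pairwise divergences are $O\{p^2\rho(1+n\tau)t^2\}=O(pdt^2)$. A Hamming ball of radius $m/4$ has uniform measure at most $e^{-m/8}$. Fano's inequality therefore gives, for every estimator $\hat\sigma$,
$$\mathbb P\{\mathrm{Ham}(\hat\sigma,\sigma)\le m/4\}\le\frac{Cpdt^2+\log2}{m/8}.$$
Take $t$ to be a small multiple of $d^{-1/2}$, which makes this probability as small as required. An estimate of $F$ with error below a small multiple of $t$ would yield such a $\hat\sigma$, by choosing the nearest $F(\sigma')$. This proves (a).

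(b) Couple the two models through the same draws $\theta_i$. They have the same $\Pi$, and their transition probabilities differ by the factors $\{1+t\theta_i(1)\}\{1+t\theta_j(1)\}$. By (S.7), their divergence is $O(Nt^2)$. Their total variation distance is thus at most $1/4$ for our choice of $t$.

With probability tending to one, a positive fraction of the memberships lies in a fixed interior ball. The transition matrices of the two models then differ by order $t$ in relative norm. So do the memberships, because
$$\theta_i'(1)-\theta_i(1)=\frac{t\,\theta_i(1)\{1-\theta_i(1)\}}{1+t\theta_i(1)},$$
while any nontrivial relabelling leaves a distance of order one. For either loss, no estimate is within a small multiple of $t$ of both targets. The two success probabilities therefore sum to at most $5/4+o(1)$, which proves (b).

(c) For a fixed initial graph, the first term of (S.7) disappears. At every time, edge $ij$ is present with probability at most $X^0_{ij}+\pi_{ij}$. By the chain rule, the divergences in (a) become $O(Nt^2)$. The same argument applies with $t$ a small multiple of $\max(1,N/p)^{-1/2}$. ∎

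## References

Airoldi, E. M., D. M. Blei, S. E. Fienberg, and E. P. Xing (2008). Mixed membership stochastic blockmodels. *Journal of Machine Learning Research 9*, 1981–2014.

Avrachenkov, K., M. Dreveton, and L. Leskelä (2020). Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *The Annals of Statistics 43*, 177–214.

Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning 18*, 131–148.

Hartley, R. and F. Schaffalitzky (2009). Reconstruction from projections using Grassmann tensors. *International Journal of Computer Vision 83*, 274–293.

Hegde, C., P. Indyk, and L. Schmidt (2015). Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory 61*, 5129–5147.

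Ito, A., M. Miura, and K. Ueda (2017). Projective reconstruction in algebraic vision. arXiv:1710.06205.

Jiang, B., J. Li, and Q. Yao (2023). Autoregressive networks. *Journal of Machine Learning Research 24*(227), 1–69.

Jiang, B., Q. Yao, and X. Yu (2026). Dynamic networks with node heterogeneity and homophily. arXiv:2608.07175.

Jin, J., Z. T. Ke, and S. Luo (2024). Mixed membership estimation for social networks. *Journal of Econometrics 239*, 105369.

Ke, Z. T. and J. Wang (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

Krivitsky, P. N. (2022). Modeling of dynamic networks based on egocentric data with durational information. arXiv:2203.06866.

Krivitsky, P. N. and M. S. Handcock (2014). A separable model for dynamic networks. *Journal of the Royal Statistical Society Series B 76*, 29–46.

Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms 51*, 538–561.

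Mao, X., P. Sarkar, and D. Chakrabarti (2021). Estimating mixed memberships with sharp eigenvector deviations. *Journal of the American Statistical Association 116*, 1928–1940.

Sun, T., B. Zhang, B. Jin, and Y. Wu (in press). Mixed membership network with the autoregressive structure. *Statistica Sinica*. DOI:10.5705/ss.202024.0435.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, F., H. Xu, and Y. Yu (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. In *International Conference on Machine Learning*, 5433–5442.

Yu, Y., T. Wang, and R. J. Samworth (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika 102*, 315–323.

Zhang, J., B. Zhang, and X. Wang (2026). Network autoregression with dynamic connection probabilities. arXiv:2612.14466.
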